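\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\ow}{\overline{w}}
\newcommand{\uw}{\underline{w}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\Err}{\mathrm{Err}}
\allowdisplaybreaks

\title{The Exact Order of the Minimum Probability of \\ Parisian Ruin under Dynamic Reinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
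An insurer in the Cram\'er-Lundberg model buys per-loss reinsurance, priced by the mean-variance principle, to minimize its probability of Parisian ruin with a \emph{fixed} delay $r$, discounted at rate $\beta\ge0$. We assume that claims have a finite second moment (with an extra logarithm if the variance loading is positive) and that their distribution function is Lipschitz at one specified point. We prove that the minimum lies between two constant multiples of $(1+r)^{-3p/2}e^{-(\Lambda+\beta)r-\gamma_1x}$, uniformly in $r>0$ and in the initial surplus $x\ge0$, and we identify $p$, $\Lambda$, and $\gamma_1$. The same estimate holds for cumulative Parisian ruin, and one explicit feedback strategy attains the order for both. The number $p$ is the reciprocal of an average marginal retention. It exceeds $1$ whenever claims are unbounded, and it can be arbitrarily large. If claims have a fourth moment, then strategies that hold the treaty fixed during insolvency cannot improve on the classical power $3/2$. We also prove that full retention maximizes the probability of recovery before a random delay in every market if and only if the delay has a non-increasing density.

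\medskip

{\bf Keywords.} Parisian ruin; cumulative Parisian ruin; Cram\'er-Lundberg risk model; optimal reinsurance; sharp large deviations.

\medskip

{\bf AMS 2020 Subject Classification.} 93E20, 91G05, 60F10, 45K05.

\medskip

{\bf JEL Codes.} C61, D81, G22.
\end{abstract}

\section{Introduction}

An insurer suffers \emph{Parisian ruin} if its surplus stays negative for longer than a grace period of length $r$. Dassios and Wu \cite{DW} brought this notion to risk theory from the Parisian options of Chesney, Jeanblanc-Picqu\'e, and Yor \cite{CJY}. For an uncontrolled spectrally negative L\'evy process, its probability was computed by Czarna and Palmowski \cite{CP1} and by Loeffen, Czarna, and Palmowski \cite{LCP}. Landriault, Renaud, and Zhou \cite{LRZ} allowed random delays, and Gu\'erin and Renaud \cite{GR} introduced \emph{cumulative} Parisian ruin, in which the clock is not reset when the insurer recovers. Czarna and Palmowski \cite{CP2} optimized dividends up to the time of Parisian ruin.

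Liang and Young \cite{LY1,LY2} took the probability of Parisian ruin itself as the quantity to be minimized. In \cite{LY2}, the insurer buys per-loss reinsurance, and the grace period is replaced by an exponential clock, which removes time from the state of the problem. They solved the diffusion approximation explicitly and found that an insolvent insurer should buy no reinsurance. For the classical risk model with a positive discount rate, they characterized the value function as a viscosity solution. Their work leaves two questions. How small can reinsurance make the probability of Parisian ruin in its original, fixed-delay form? And does the advice to abandon reinsurance during insolvency depend on the choice of clock? To our knowledge, neither has been answered.

In this paper, we work in the classical risk model of \cite{LY2}. Let $\psi_r(x)$ be the minimum probability of Parisian ruin with delay $r$ and initial surplus $x$, discounted at rate $\beta\ge0$. Under a logarithmic moment condition (A1) and a Lipschitz condition (A2) on the claim distribution at a single point, we prove (Theorem \ref{thm:main}) that
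\begin{equation}\label{eq:intro}
\psi_r(x)\asymp(1+r)^{-3p/2}\,e^{-(\Lambda+\beta)r}\,e^{-\gamma_1x},
\qquad
p=\frac{\E\big[R_\gamma(Y)^2e^{\gamma R_\gamma(Y)}\big]}{\E\big[R_\gamma'(Y)\,R_\gamma(Y)^2e^{\gamma R_\gamma(Y)}\big]}.
\end{equation}
The symbol $\asymp$ means that the ratio of the two sides is bounded away from $0$ and $\infty$, here over all $r>0$ and $x\ge0$. The constant $\gamma_1$ is the maximum adjustment coefficient of \cite{LY2}, $\Lambda$ is the maximum of an explicit concave function, $\gamma$ is its maximizer, and $R_\gamma(Y)$ is the part of a claim $Y$ retained under the associated treaty. The estimate also holds for cumulative Parisian ruin. We determine the order of $\psi_r$; we do not prove that the ratio converges.

The power in \eqref{eq:intro} is the main novelty. For a random walk or L\'evy process that drifts toward a level, the probability of not reaching it by time $r$ is, under Cram\'er-type conditions, an exponential multiplied by $r^{-3/2}$; see Iglehart \cite{I} and Kyprianou and Palmowski \cite{KP}. Under optimal reinsurance, the power depends on the market, and every value above $3/2$ occurs already for exponential claims (Example \ref{ex:exp}). The gain comes from revising the treaty during insolvency. If claims have a fourth moment, then an insurer who does not revise it loses at least a factor of order $r^{3(p-1)/2}$. If $p>1$, then an insurer who drops reinsurance during insolvency loses an exponentially large factor (Corollary \ref{cor:static}).

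A second contribution is to find all the clocks for which the advice of \cite{LY2} is correct. Full retention maximizes the probability of recovering in time, in every market and from every deficit, if and only if the delay has a non-increasing density (Theorem \ref{thm:clock}). This class contains the exponential law, but no fixed delay and no Erlang law of order two or more.

We prove \eqref{eq:intro} by constructing explicit sub- and supersolutions of a non-local Hamilton-Jacobi-Bellman (HJB) equation. For large times and deficits, the logarithmic transformation (see Fleming and Soner \cite{FS}) and a Hopf-Cole substitution formally turn this equation into the heat equation. Correcting a solution of the heat equation on a half-line to obtain barriers is an idea familiar from the Fisher-KPP equation; see Hamel, Nolen, Roquejoffre, and Ryzhik \cite{HNRR}. The difficulty here is that the approximation fails near zero, fails for deficits comparable to the remaining time, and fails for very large claims, which the insurer may leave uninsured. A subsolution has to withstand every retention function in all three regimes.

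Three other works are related. Schmidli \cite[Chapter 4]{S} treats the minimum probability of ordinary ruin for large initial surplus. Hata, Nagai, and Sheu \cite{HNS} find the exponential rate of a minimum shortfall probability over a long horizon by a duality like the one that defines $\Lambda$. Armstrong and Zeitouni \cite{AZ} obtain non-classical powers for the probability that a controlled martingale hits a target, also by correcting a self-similar solution; in their problem, the decay is purely polynomial.

The paper proceeds as follows. Section \ref{sec:model} describes the market and the criteria, and Section \ref{sec:random} treats random delays. Section \ref{sec:fixed} treats the fixed delay: we define the constants in Section \ref{sec:const}, build the supersolution in Section \ref{sec:super} and the subsolution in Section \ref{sec:sub}, and prove the main theorem in Section \ref{sec:order}. Two lemmas are proved in the appendices.

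\section{Reinsurance framework}\label{sec:model}

We use the market of Liang and Young \cite{LY2}. On a filtered probability space satisfying the usual conditions, claims are the points of a Poisson random measure $N(dt,dy)$ with compensator $\lambda\,dt\,dF_Y(y)$. A generic claim $Y$ is positive with $\E(Y^2)<\infty$, and the insurer collects premium at rate $c$.

A \emph{retention function}, or treaty, is a Borel function $R$ with $0\le R(y)\le y$. Inside expectations, we write $R$ for $R(Y)$. Given loadings $\theta,\eta\ge0$, the insurer's premium rate net of reinsurance is
\[
\mu(R)=c-\lambda\E\,\pi(Y-R),\qquad\text{in which}\quad \pi(i)=(1+\theta)i+\frac{\eta}{2}\,i^2 .
\]
By a \emph{market}, we mean a choice of $(\lambda,F_Y,c,\theta,\eta)$ for which the business is profitable and full reinsurance is unaffordable:
\begin{equation}\label{eq:market}
\lambda\E Y<c<\lambda\E\,\pi(Y).
\end{equation}
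Set $\kappa=\lambda\E\,\pi(Y)-c>0$, so that $-\kappa\le\mu(R)\le c$.

A strategy $\mathcal R=\{R_t\}_{t\ge0}$ is \emph{admissible} if each $R_t$ is a retention function and $R_t(y)$ is jointly measurable with respect to the predictable $\sigma$-algebra and the Borel $\sigma$-algebra in $y$. The surplus is
\[
X_t=x+\int_0^t\mu(R_s)\,ds-\int_{(0,t]\times(0,\infty)}R_s(y)\,N(ds,dy).
\]
For $x\ge0$ and $r>0$, the times of Parisian ruin and of cumulative Parisian ruin are
\[
K_r=\inf\big\{t:\ t-\sup\{s\le t:X_s\ge0\}>r\big\},\qquad
K_r^{\cum}=\inf\Big\{t:\int_0^t{\bf 1}_{\{X_s<0\}}\,ds>r\Big\}.
\]
For a discount rate $\beta\ge0$, define
\[
\psi_r(x)=\inf_{\mathcal R}\E^x\big[e^{-\beta K_r};\,K_r<\infty\big],
\]
and define $\psi_r^{\cum}$ in the same way from $K_r^{\cum}$. Because $K_r^{\cum}\le K_r$, we have $\psi_r\le\psi_r^{\cum}$.

During insolvency, we work with the deficit $Z=-X$. If $X_0=-z<0$, let $\tau=\inf\{t:X_t\ge0\}$ be the \emph{recovery time}. The surplus has no upward jumps, so $Z_\tau=0$ on $\{\tau<\infty\}$. Under a treaty $R$, the generator of $Z$ is
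\begin{equation}\label{eq:gen}
\mA^Rw(z)=-\mu(R)\,w_z(z)+\lambda\E\big[w(z+R)-w(z)\big].
\end{equation}
We compare controlled processes with explicit functions through It\^o's formula, so we need no regularity of the value functions.

\section{Recovery from insolvency: random delay}\label{sec:random}

Let the delay be a random variable $D\in(0,\infty)$ that is independent of the filtration, and set $G(t)=\P(D\ge t)$. Without discounting, an insolvent insurer wishes to maximize $\P(\tau\le D)=\E\,G(\tau)$, because its problem starts afresh when it returns to zero.

\begin{thm}\label{thm:clock}
The following statements are equivalent.
\begin{enumerate}
\item[$(i)$] In every market and from every deficit $z>0$, full retention, $R_t(y)=y$, maximizes $\P(\tau\le D)$ over all admissible strategies.
\item[$(ii)$] $G$ is convex on $(0,\infty)$, that is, $D$ has a non-increasing density.
\end{enumerate}
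\end{thm}

\begin{proof}
$(ii)\Rightarrow(i)$. By averaging $G(t+s/n)$ against a smooth density in $s\in[1,2]$ and later letting $n\to\infty$, we may assume that $G$ is convex and non-increasing on $[0,\infty)$, with a bounded, continuous derivative.

Let $\tau_z^0$ be the time at which the surplus under full retention first gains $z$. Each claim that arrives while the surplus is at its running maximum suspends progress for a time distributed as $\tau^0_Y$. Thus, $z\mapsto\tau_z^0$ is a subordinator with drift $1/c$ and with jumps of that law at rate $\lambda/c$. It follows that $u(t,z)=\E\,G(t+\tau_z^0)$ is continuously differentiable and solves
\[
u_t-cu_z+\lambda\E\big[u(t,z+Y)-u(t,z)\big]=0 .
\]
Clearly $u_z\le0$. If $\tilde\tau$ is an independent copy of $\tau^0_a$, then
\[
u(t,z+a)-u(t,z)=\E\big[G(t+\tau_z^0+\tilde\tau)-G(t+\tau_z^0)\big],
\]
which is non-decreasing in $z$ because $G$ is convex. Hence, $u$ is convex in $z$, and every treaty $R$ satisfies
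\begin{align*}
u_t+\mA^Ru&=\lambda\E\big[\pi(Y-R)\,u_z(t,z)+u(t,z+R)-u(t,z+Y)\big]\\
&\le\lambda\E\big[\pi(Y-R)-(Y-R)\big]\,u_z(t,z)\le0 .
\end{align*}
Under any strategy, $u(t\wedge\tau,Z_{t\wedge\tau})$ is therefore a non-negative supermartingale, which gives $\E\,G(\tau)\le u(0,z)=\E\,G(\tau_z^0)$.

$(i)\Rightarrow(ii)$. Fix $y>0$ and $0<\nu<1/y$. For large $n$, consider the market with claims of size $y$ at rate $\nu$, claims of size $n^{-2}$ at rate $n^3$, $c=n+1$, $\theta=1/n$, and $\eta=0$. It satisfies \eqref{eq:market}. The total of the small claims differs from $nt$ by a martingale with variance $t/n$.

As $n\to\infty$, the gain under full retention thus converges locally uniformly in probability to $t-yN^\nu_t$, in which $N^\nu$ counts the claims of size $y$. If those claims are fully ceded instead, the gain converges to $(1-\nu y)t$. Both limits almost surely cross the level $z$ as soon as they reach it, so the recovery times converge as well. The first limit takes values in $\{z,z+y,z+2y,\dots\}$ and equals $z$ with probability $e^{-\nu z}$. If $G$ is continuous at these points and at $z/(1-\nu y)$, then $(i)$ gives
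\[
G\Big(\frac{z}{1-\nu y}\Big)\le e^{-\nu z}G(z)+\big(1-e^{-\nu z}\big)G(z+y).
\]
Letting $\nu\to0$, we obtain
\begin{equation}\label{eq:tangent}
G(z+y)\ge G(z)+yG'(z)
\end{equation}
for almost every $z$, simultaneously for all rational $y>0$, and hence for all $y>0$ by monotonicity.

Fix $b>0$, and consider $z\mapsto(G(b)-G(z))/(b-z)$ on $(0,b)$. The absolutely continuous part of its derivative is non-negative by \eqref{eq:tangent}. The singular part is non-negative because $G$ is non-increasing. This difference quotient is therefore non-decreasing for every $b$, so $G$ is convex.
\end{proof}

\begin{remark}
For the exponential clock, Theorem {\rm\ref{thm:clock}} agrees with {\rm\cite[Theorem 3.2 and Proposition 4.2]{LY2}}. For a fixed delay, it shows only that full retention fails in some market. The next section measures the failure in a given market. \qed
\end{remark}

\section{Discounted Parisian ruin: fixed delay}\label{sec:fixed}

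Fix a market. The HJB equation for the minimum probability of not recovering from a deficit $z$ within time $t$ is
\begin{equation}\label{eq:HJB}
w_t=\inf_R\mA^Rw,\qquad w(t,0)=0,\qquad w(0,z)=1\ \text{ for }z>0 .
\end{equation}
We construct a supersolution and a subsolution of the same order and then join them to estimates for positive surplus. The letter $C$ denotes a positive constant that may change from line to line. Unless we say otherwise, it depends only on the market and on $\beta$.

\subsection{Adjustment coefficients for the surplus and the delay}\label{sec:const}

For $g\ge0$, let $J(a)=g\pi(y-a)+e^{ga}-1$ and $h(g,y)=\min_{0\le a\le y}J(a)$, and define
\begin{equation}\label{eq:H}
H(g)=\sup_R\Big\{g\mu(R)-\lambda\E\big[e^{gR}-1\big]\Big\}=cg-\lambda\E\,h(g,Y).
\end{equation}
For $g>0$, the function $J$ is strictly convex, and its minimizer $R_g(y)$ is the treaty found by Liang, Liang, and Young \cite[Theorem 4.1]{LLY}. With $d_g=g^{-1}\ln(1+\theta)$,
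\begin{equation}\label{eq:Rg}
R_g(y)=y\ \text{ if }y\le d_g,\qquad
e^{gR_g(y)}=1+\theta+\eta\big(y-R_g(y)\big)\ \text{ if }y>d_g .
\end{equation}
The marginal retention $R_g'(y)$ equals $1$ for $y\le d_g$ and $\eta/(\eta+ge^{gR_g(y)})$ for $y>d_g$. Note that
\begin{equation}\label{eq:basic}
0\le h(g,y)\le g\pi(y),\qquad e^{gR_g(y)}\le1+\theta+\eta y .
\end{equation}
The second bound is the reason that we need no exponential moments of $Y$. Set
\[
\sigma^2(g)=\lambda\E\big[R_g^2e^{gR_g}\big],\qquad k(g)=\lambda\E\big[R_g'R_g^2e^{gR_g}\big].
\]

\begin{lemma}\label{lem:H}
$H$ is continuous and concave on $[0,\infty)$, with $H(0)=0$ and $H(\infty)=-\infty$. On $(0,\infty)$, the derivative
\begin{equation}\label{eq:Hprime}
H'(g)=c-\lambda\E\big[\pi(Y-R_g)+R_ge^{gR_g}\big]
\end{equation}
and the function $g\mapsto\mu(R_g)$ are locally Lipschitz, and $H''(g)=-k(g)$ almost everywhere. Moreover, $H$ has a unique maximizer $\gamma$, and $\gamma$, $H(\gamma)$, and $k(\gamma)$ are positive.
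\end{lemma}

\begin{proof}
Fix $y$. The map $g\mapsto R_g(y)$ is continuous. Except where $d_g=y$, differentiation of \eqref{eq:Rg} gives
\begin{equation}\label{eq:dR}
\partial_gR_g=-\frac{R_g(1-R_g')}{g},\qquad
\partial_gh=\pi(y-R_g)+R_ge^{gR_g},\qquad
\partial_g^2h=R_g'R_g^2e^{gR_g}.
\end{equation}
By \eqref{eq:basic}, we may integrate in $y$, which proves concavity and the assertions about derivatives.

We have $y\le h(g,y)/g\le\min\{\pi(y),(e^{gy}-1)/g\}$, so $H(g)/g\to c-\lambda\E Y>0$ as $g\to0$. As $g\to\infty$, we have $R_g\to0$, so $H(g)/g\to-\kappa$. Thus, $H$ attains a positive maximum at some $\gamma>0$.

If $\eta>0$, then $k(g)>0$ for all $g>0$. If $\eta=0$, then $H'(\gamma)=0$ reads $c=\lambda\E[Ye^{\gamma(Y\wedge d_\gamma)}]$, and \eqref{eq:market} forces $\P(Y<d_\gamma)>0$. In either case, $k(g)>0$ near $\gamma$, so the maximizer is unique.
\end{proof}

From now on, we write
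\begin{equation}\label{eq:constants}
\Lambda=H(\gamma),\quad \sigma^2=\sigma^2(\gamma),\quad k=k(\gamma),\quad p=\frac{\sigma^2}{k},\quad
\Theta(r)=(1+r)^{-3p/2}e^{-\Lambda r}.
\end{equation}
Then $p\ge1$, and $p>1$ if and only if $\P(Y>d_\gamma)>0$. Define $\gamma<\gamma_0\le\gamma_1$ by
\[
H(\gamma_0)=0,\qquad H(\gamma_1)=-\beta .
\]
The number $\gamma_1$ is the maximum adjustment coefficient of \cite[Proposition 4.1]{LY2}. For the rest of the paper, we assume the following.
\begin{itemize}
\item[(A1)] $\E\big[\pi(Y)\ln(1+Y)\big]<\infty$.
\item[(A2)] If $\theta>0$, then $\P(|Y-d_\gamma|\le\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$.
\end{itemize}

\begin{remark}
Condition {\rm(A1)} is automatic if $\eta=0$, and {\rm(A2)} is automatic if $Y$ has a bounded density. For an arbitrary claim distribution, {\rm(A2)} holds for almost every $c$. Indeed, if $\theta>0$, then $F_Y$ is differentiable at $d_g$ for almost every $g$, and $H'(\gamma)=0$ expresses $c$ as a locally Lipschitz function of $\gamma$. \qed
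\end{remark}

We use (A1) to fix a continuous, non-increasing, integrable function $\mE$ on $[0,\infty)$ with
\begin{equation}\label{eq:tail}
\mE(\ell)\ge\lambda\E\big[\pi(Y);\ 2\gamma\pi(Y)>e^{\gamma\ell/2}-1\big].
\end{equation}
Such a function exists because the right side is bounded and non-increasing, with integral equal to $(2\lambda/\gamma)\,\E[\pi(Y)\ln(1+2\gamma\pi(Y))]$.

If $w=e^\Phi$ and $\varphi(a)=\Phi(z+a)-\Phi(z)$, then $\mA^Rw(z)=w(z)\,\mN^R\varphi$, in which
\[
\mN^R\varphi=-\mu(R)\varphi'(0)+\lambda\E\big[e^{\varphi(R)}-1\big].
\]
The next lemma estimates this quantity when $\varphi$ is nearly linear. Its proof is in Appendix \ref{app:A}.

\begin{lemma}\label{lem:local}
Let $\varphi$ be concave and non-decreasing on $[0,\infty)$, with $\varphi(0)=0$ and with $\varphi'$ Lipschitz with constant $m$. Write $g=\varphi'(0)=\gamma+u$.
\begin{enumerate}
\item[$(a)$] Given $\bar g,\varepsilon>0$, there is $m_0>0$ such that, if $g\le\bar g$ and $m\le m_0$, then $\mN^R\varphi\ge-H(g)-\varepsilon$ for every $R$.
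\item[$(b)$] If $|u|\le\gamma/2$ and $|\varphi'''|\le m_3$ on $[0,\infty)$, then
\[
\mN^{R_g}\varphi\le-\Lambda+\frac k2u^2+\frac{\sigma^2}2\varphi''(0)+C\,\Err,
\qquad \Err:=|u|^3+|u\varphi''(0)|+m^2+m_3 .
\]
\item[$(c)$] If $m\le\gamma^2/8$, and if $|\varphi'-\gamma|\le\gamma/2$ and $|\varphi'''|\le m_3$ on $[0,\ell]$, then, for every $R$,
\[
\mN^R\varphi\ge-\Lambda+\frac k2u^2+\frac{\sigma^2}2\varphi''(0)-C\,\Err-2\gamma\mE(\ell).
\]
\end{enumerate}
\end{lemma}

Let $T$ and $s$ denote time and deficit, each shifted by a constant. Lemma \ref{lem:local} suggests that $\exp\{\gamma s-\Lambda T+\zeta(T,s)\}$ nearly solves \eqref{eq:HJB} when $\zeta$ varies slowly and $\mP\zeta=0$, in which
\[
\mP\zeta=\zeta_T-\frac k2\,\zeta_s^2-\frac{\sigma^2}2\,\zeta_{ss}.
\]
The equation $\mP\zeta=0$ says that $e^{\zeta/p}$ solves the heat equation with variance $\sigma^2$. The solution $sT^{-3/2}e^{-s^2/(2\sigma^2T)}$, which vanishes at $s=0$, corresponds to
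\begin{equation}\label{eq:zeta0}
\zeta^0(T,s)=p\ln s-\frac{3p}2\ln T-\frac{s^2}{2kT},\qquad \mP\zeta^0=0 .
\end{equation}
In the next two subsections, we correct $\zeta^0$ to obtain exact inequalities.

\subsection{Supersolution}\label{sec:super}

For constants $L\ge1$ and $B>0$, put $s=z+L$ and $T=t+L^2$, and define $\ow(t,z)=\exp\{\gamma s-\Lambda T+\zeta\}$ with
\[
\zeta=p\ln s+s^{-1/2}-\frac{3p}2\ln T-\frac{s^2}{2k(T+Ls)}-BT^{-1/4}.
\]
The derivative of $\ln\ow$ with respect to $z$ is
\begin{equation}\label{eq:feedback}
g(t,z)=\gamma+\frac ps-\frac1{2s^{3/2}}-\frac{s(2T+Ls)}{2k(T+Ls)^2}.
\end{equation}

\begin{thm}\label{thm:super}
For every sufficiently large $L$, there is $B$ with the following properties. The function $g(t,z)$ is decreasing in $z$, it takes values in $[\gamma/2,\gamma_0]$, and
\[
\ow_t\ge\mA^{R_{g(t,z)}}\ow\qquad\text{for all }t,z\ge0 .
\]
For fixed $L$ and $B$, we have $\ow(r,z)\le C(1+z)^pe^{\gamma z}\Theta(r)$.
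\end{thm}

\begin{proof}
The last assertion is clear from the formula. In the rest of the proof, $C$ does not depend on $L$ or $B$. Write
\[
f(s)=p\ln s+s^{-1/2},\qquad q=\frac{s^2}{2k(T+Ls)},\qquad \chi=\frac s{T+Ls},\qquad b=L\chi\in(0,1).
\]
Then $\chi=(1-b)s/T$, $0<f'\le p/s$, $-p/s^2\le f''<0$, and
\[
q_T=-\frac{\chi^2}{2k},\qquad q_s=\frac\chi k\Big(1-\frac b2\Big),\qquad q_{ss}=\frac{(1-b)^3}{kT},\qquad |q_{sss}|\le\frac{3L}{kT^2}\le\frac3{kT^{3/2}} .
\]
Thus, $\zeta$ is strictly concave in $s$, and $u=\zeta_s$ satisfies $|u|\le p/s+\chi/k\le C/L$. For large $L$, this proves the assertions about $g$. It also allows us to apply Lemma \ref{lem:local}$(b)$ with $m=p/s^2+1/(kT)$ and $m_3=C(s^{-3}+T^{-3/2})$. By Young's inequality,
\begin{equation}\label{eq:errsuper}
\Err\le C\big(s^{-3}+\chi^3+T^{-3/2}\big).
\end{equation}

Next, using $\sigma^2=kp$, we compute
\begin{align*}
\mP\zeta&=\frac{\sigma^2}8s^{-5/2}-\frac k8s^{-3}+\frac{\chi^2}{2k}\Big(b-\frac{b^2}4\Big)+\frac B4T^{-5/4}\\
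&\quad+\frac1T\Big[(1-b)\Big(1-\frac b2\Big)\Big(p-\frac12s^{-1/2}\Big)+\frac p2(1-b)^3-\frac{3p}2\Big].
\end{align*}
The third term is at least $3L\chi^3/(8k)$, and the square bracket is at least $-3pL\chi-\frac12s^{-1/2}$. Young's inequality gives
\begin{equation}\label{eq:young}
\frac{s^{-1/2}}{2T}\le\frac{\sigma^2}{16}s^{-5/2}+CT^{-5/4},\qquad
\frac{3pL\chi}T\le\frac L{8k}\chi^3+CLT^{-3/2}.
\end{equation}
Combining these bounds with \eqref{eq:errsuper}, we obtain
\[
\frac{\ow_t-\mA^{R_g}\ow}{\ow}\ge\mP\zeta-C\,\Err\ge
\Big(\frac{\sigma^2}{16}-\frac C{\sqrt L}\Big)s^{-5/2}+\Big(\frac L{4k}-C\Big)\chi^3+\Big(\frac B4-CL\Big)T^{-5/4}.
\]
The right side is non-negative if we choose first $L$ and then $B$ large enough.
\end{proof}

We fix one such pair $L,B$ in the definitions of $\ow$ and $g(t,z)$.

\subsection{Subsolution}\label{sec:sub}

The subsolution must vanish at zero and remain bounded for large deficits. We make its logarithm steep near zero, which leaves room to subtract the boundary value. We also let the slope fall to zero at a deficit proportional to the remaining time.

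\begin{thm}\label{thm:sub}
There is a function $\uw\in\mathcal C^1([0,\infty)^2)$ with the following properties.
\begin{enumerate}
\item[$(i)$] $\uw(t,0)=0$, $\uw$ is non-decreasing in $z$, and $\uw$ and its first derivatives are bounded on every strip $[0,r]\times[0,\infty)$.
\item[$(ii)$] $\uw_t\le\mA^R\uw$ for every retention function $R$.
\item[$(iii)$] $\uw(r,z)\ge C^{-1}z^pe^{\gamma z}\Theta(r)$ for $r\ge0$ and $1\le z\le1+\sqrt r$.
\end{enumerate}
\end{thm}

\begin{proof}
We will choose a small constant $u_0$ and then a new large constant $L$. Until the last step, $C$ depends on neither.

\medskip\noindent{\it Step 1: a corrector.} By \eqref{eq:zeta0}, for a constant $A$ and a smooth function $\xi$,
\begin{equation}\label{eq:lin}
\mP(\zeta^0-A\xi)=-A\mM\xi-\frac k2A^2\xi_s^2,\qquad
\mM\xi:=\xi_T-\Big(\frac{\sigma^2}s-\frac sT\Big)\xi_s-\frac{\sigma^2}2\xi_{ss}.
\end{equation}
Take $\xi=s^{-1/2}+s^{5/2}T^{-3/2}-B_0T^{-1/4}$, which is convex in $s$. Then
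\[
\mM\xi=\frac{\sigma^2}8s^{-5/2}+\Big(\frac sT\Big)^{5/2}+\frac{B_0}4T^{-5/4}-\frac{s^{-1/2}}{2T}-\frac{35\sigma^2}{8T}\Big(\frac sT\Big)^{1/2}.
\]
We absorb the two negative terms by Young's inequality with exponents $5$ and $5/4$, as in \eqref{eq:young}. Thus, we can fix $B_0$ and $c_0>0$ such that
\begin{equation}\label{eq:Mxi}
\mM\xi\ge c_0\,\omega^{5/2},\qquad \omega:=\frac1s+\frac sT .
\end{equation}

\medskip\noindent{\it Step 2: definition of $\uw$.} Fix $M\ge\gamma$ such that $H(\gamma+M/3)\le-2\Lambda$. Put $s=z+L$, $T=t+L^3$, and $A=2ML^{3/2}$. On the set $\mD=\{T\ge L^3,\ L\le s\le T/L\}$, where $\omega\le2/L$, define
\[
\zeta=\zeta^0-A\xi+2\gamma\int_T^\infty\mE(v/L^2)\,dv .
\]
Then $\zeta_{ss}<0$, and
\begin{equation}\label{eq:u}
\zeta_s=\frac ps-\frac s{kT}+M\Big(\frac Ls\Big)^{3/2}-5M\Big(\frac{Ls}T\Big)^{3/2}.
\end{equation}
For large $L$, this derivative is at most $2M$ at $s=L$, at least $M/3$ at $s=2L$, and less than $-\gamma$ at $s=T/L$. Hence, $\zeta_s=-\gamma$ at a unique point $s_*(T)\in(2L,T/L)$, which depends smoothly on $T$. Define
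\[
\Phi(T,s)=\gamma s-\Lambda T+\zeta(T,s)\ \text{ for }L\le s\le s_*(T),\qquad
\Phi(T,s)=\Phi(T,s_*(T))\ \text{ for }s>s_*(T).
\]
Because $\Phi_s$ vanishes at $s_*$, the function $\Phi$ is continuously differentiable, with $\Phi_T=-\Lambda+\zeta_T(T,s\wedge s_*)$. It is concave and non-decreasing in $s$. Set
\[
\uw(t,z)=e^{\Phi(T,s)}-e^{\Phi(T,L)} .
\]
Property $(i)$ follows.

\medskip\noindent{\it Step 3: bounds on derivatives.} Direct differentiation gives, on $\mD$,
\begin{equation}\label{eq:der1}
|\zeta_T|\le\frac CL+2\gamma\mE(L),\qquad
|\zeta_{ss}|\le C\big(\omega^2+A\omega^{5/2}\big),
\end{equation}
and also
\begin{equation}\label{eq:der2}
|\zeta_{ss}|\le CL\big(s^{-2}+T^{-1}\big),\qquad
|\zeta_{sss}|\le Cs^{-3}+CA\big(s^{-7/2}+s^{-1/2}T^{-3/2}\big).
\end{equation}
The bounds in \eqref{eq:der2} decrease in $s$. Therefore, for $s\le s_*$ and $\varphi(a)=\Phi(T,s+a)-\Phi(T,s)$, we may take
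\begin{equation}\label{eq:m}
m=CL\omega^2\le C/L,\qquad m_3=CL\omega^3
\end{equation}
in Lemma \ref{lem:local}, the latter on $[0,s_*-s]$. For $s>s_*$, we have $\varphi\equiv0$.

Let $s_1\in(2L,s_*)$ be the point at which $\zeta_s=-\gamma/4$. By \eqref{eq:u}, $\gamma/4\le CLs_1/T$. Since $T\ge L^3$, it follows that
\begin{equation}\label{eq:s1}
s_1\ge2\sqrt T
\end{equation}
for large $L$. By \eqref{eq:der2}, $|\zeta_{ss}|\le CL/T$ on $[s_1,s_*]$. With $\ell=T/L^2$, the slope $\Phi_s$ thus falls by at most $C/L$ on $[s_1,s_1+\ell]$. For large $L$, we conclude that
\begin{equation}\label{eq:room}
\Phi_s\ge\gamma/2\quad\text{on }[L,s_1+\ell].
\end{equation}

\medskip\noindent{\it Step 4: the subsolution inequality.} Fix $R$, and put $\Gamma=\mN^R\varphi-\Phi_T(T,s)$ and $u=\Phi_s(T,s)-\gamma$. Then
\[
\mA^R\uw-\uw_t=e^{\Phi(T,s)}\,\Gamma+e^{\Phi(T,L)}\,\Phi_T(T,L).
\]
For large $L$, we have $\Phi_T\ge-2\Lambda$ by \eqref{eq:der1}, so it is enough to prove
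\begin{equation}\label{eq:need}
\Gamma\ge2\Lambda\,e^{\Phi(T,L)-\Phi(T,s)} .
\end{equation}

First, suppose that $|u|\le u_0$, with $u_0\le\gamma/4$. Then $2L<s\le s_1$. For large $L$, we have $|\zeta_s^0|\le C\omega\le u_0$, so $|A\xi_s|\le2u_0$ and $|u|^3\le C(\omega^3+u_0A^2\xi_s^2)$. By \eqref{eq:der1}, $|u\zeta_{ss}|\le C(|u|^3+\omega^3+u_0A\omega^{5/2})$. By \eqref{eq:m}, $m^2+m_3\le CL\omega^3\le CA\omega^{5/2}/L$. Hence,
\[
\Err\le Cu_0A^2\xi_s^2+C\big(u_0+L^{-1}\big)A\omega^{5/2}.
\]
Lemma \ref{lem:local}$(c)$ applies by \eqref{eq:room}, and the integral in $\zeta$ cancels its term $2\gamma\mE(\ell)$. From \eqref{eq:lin} and \eqref{eq:Mxi}, we obtain
\[
\Gamma\ge\Big(c_0-Cu_0-\frac CL\Big)A\omega^{5/2}+\Big(\frac k2-Cu_0\Big)A^2\xi_s^2 .
\]
We now fix $u_0$ so small that $Cu_0\le\min\{c_0,k\}/2$. For large $L$, we then have $\Gamma\ge s^{-5/2}$. On the other hand, $\Phi(T,s)-\Phi(T,L)\ge\gamma s/4$ by \eqref{eq:room}. Because $s>2L$, inequality \eqref{eq:need} holds for large $L$.

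Second, suppose that $|u|>u_0$; this case includes $s\ge s_*$. By Lemma \ref{lem:H}, there is $\varepsilon\in(0,\Lambda)$ such that $\Lambda-H(g)\ge2\varepsilon$ whenever $g\ge0$ and $|g-\gamma|\ge u_0$. Apply Lemma \ref{lem:local}$(a)$ with $\bar g=\gamma+2M$, and use \eqref{eq:der1} and \eqref{eq:m}. For large $L$, we get
\[
\Gamma\ge\Lambda-H(\gamma+u)-\varepsilon .
\]
If $s\le2L$, then $u\ge M/3$, so $\Gamma\ge2\Lambda$ by the choice of $M$, and \eqref{eq:need} holds. If $s>2L$, then $\Gamma\ge\varepsilon$, while the right side of \eqref{eq:need} is at most $2\Lambda e^{-\gamma L}$. This proves $(ii)$ for large $L$.

\medskip\noindent{\it Step 5: the size of $\uw$.} Fix such an $L$. If $t=r$ and $1\le z\le1+\sqrt r$, then $s\le2\sqrt T\le s_1$ by \eqref{eq:s1}. In this range, $\xi$ and $s^2/T$ are bounded above, and \eqref{eq:room} gives $\uw\ge(1-e^{-\gamma/2})e^{\Phi(T,s)}$. Property $(iii)$ now follows from \eqref{eq:zeta0}.
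\end{proof}

The two theorems determine the order of the minimum probability of not recovering in time.

\begin{cor}\label{cor:recovery}
Assume {\rm(A1)} and {\rm(A2)}. Uniformly in $r>0$ and $1\le z\le1+\sqrt r$,
\[
\inf_{\mathcal R}\P^{-z}(\tau>r)\asymp z^pe^{\gamma z}\,\Theta(r).
\]
Moreover, under any strategy, if $S$ is a stopping time, then
\begin{equation}\label{eq:cond}
\P\big(\text{no recovery during }[S,S+r]\ \big|\ \mathcal F_S\big)\ge C^{-1}\Theta(r)\quad\text{on }\{S<\infty,\ X_S\le-1\}.
\end{equation}
\end{cor}

\begin{proof}
Under any strategy, $\uw(r-t,Z_t)$, stopped at $\tau\wedge r$, is a bounded submartingale. Hence, $\uw(r,z)\le\|\uw(0,\cdot)\|_\infty\,\P^{-z}(\tau>r)$. The same argument started at $S$, together with $\uw(r,Z_S)\ge\uw(r,1)$, gives \eqref{eq:cond}.

For the upper bound, use the feedback $R_t=R_{g(r-t,Z_{t-})}$. It is well defined because, by Lemma \ref{lem:H}, $Z$ solves a Lipschitz differential equation between claims. By concavity of $\ln\ow$ and \eqref{eq:basic}, a claim $y$ multiplies $\ow$ by at most $1+\theta+\eta y$. Thus, $\ow(r-t,Z_t)$, stopped at $\tau\wedge r$, is a non-negative local supermartingale, and therefore a supermartingale. Since $\ow$ increases in $z$, we get $\ow(0,0)\,\P^{-z}(\tau>r)\le\ow(r,z)$.
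\end{proof}

\subsection{Order of the value function}\label{sec:order}

We need one estimate for positive surplus, a lower bound of Lundberg type that holds for all strategies. Its proof is in Appendix \ref{app:B}. For $b\ge0$, let $S_b=\inf\{t:X_t\le-b\}$.

\begin{lemma}\label{lem:lundberg}
For every admissible strategy and all $x,b\ge0$,
\[
\E^x\big[e^{-\beta S_b};\,S_b<\infty\big]\ge C^{-1}e^{-\gamma_1(x+b)} .
\]
\end{lemma}

Let $r_t=r-\int_0^t{\bf 1}_{\{X_s<0\}}\,ds$ be the unused part of the delay. With $g$ as in \eqref{eq:feedback}, define the strategy $\mathcal R^*$ up to time $K_r^{\cum}$ by
\begin{equation}\label{eq:strategy}
R_t^*=\begin{cases}
R_{\gamma_1},& t\le S_0,\\
R_{\gamma_0},& t>S_0,\ X_{t-}\ge0,\\
R_{g(r_t,\,-X_{t-})},& t>S_0,\ X_{t-}<0,
\end{cases}
\end{equation}
and let it retain all claims afterward. The first two treaties coincide when $\beta=0$. We can now prove our main result.

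\begin{thm}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}, and let $\beta\ge0$. There is a constant $C$ such that, for all $x\ge0$ and $r>0$,
\[
C^{-1}\,\frac{e^{-(\Lambda+\beta)r-\gamma_1x}}{(1+r)^{3p/2}}\ \le\ \psi_r(x)\ \le\ \psi_r^{\cum}(x)\ \le\ C\,\frac{e^{-(\Lambda+\beta)r-\gamma_1x}}{(1+r)^{3p/2}} .
\]
The strategy $\mathcal R^*$ achieves the upper bound. Thus, it is optimal for both criteria up to a factor that does not depend on $x$ or $r$.
\end{thm}

\begin{proof}
Consider any strategy. If $S_1<\infty$ and there is no recovery during $[S_1,S_1+r]$, then $K_r\le S_1+r$. By \eqref{eq:cond},
\[
\E^x\big[e^{-\beta K_r};\,K_r<\infty\big]\ge C^{-1}e^{-\beta r}\,\Theta(r)\,\E^x\big[e^{-\beta S_1};\,S_1<\infty\big],
\]
and Lemma \ref{lem:lundberg} gives the lower bound.

Now use $\mathcal R^*$. Because $H(\gamma_1)=-\beta$, the process $e^{-\beta t-\gamma_1X_t}$ is a martingale up to $S_0$, so
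\begin{equation}\label{eq:phase1}
\E^x\big[e^{-\beta S_0-\gamma_1X_{S_0}};\,S_0<\infty\big]\le e^{-\gamma_1x}.
\end{equation}
Between $S_0$ and $K_r^{\cum}$, the insurer uses only treaties $R_g$ with $\gamma/2\le g\le\gamma_0$. For these, $H(g)\ge0$, and hence $\mu(R_g)>0$. The surplus therefore increases strictly between claims, is well defined, and visits $0$ only at isolated times. Define
\[
W(t,x)=\ow(t,-x)\ \text{ for }x\le0,\qquad W(t,x)=\ow(t,0)\,e^{-\gamma_0x}\ \text{ for }x\ge0 .
\]
Since $g(t,z)\le\gamma_0$,
\begin{equation}\label{eq:W}
W(t,x)\le\ow(t,0)\,e^{-\gamma_0x}\qquad\text{for all real }x .
\end{equation}
While $X_t>0$, the clock $r_t$ stands still, and the drift of $W(r_t,X_t)$ is at most $-H(\gamma_0)W=0$ by \eqref{eq:W}. While $X_t<0$, the drift is non-positive by Theorem \ref{thm:super}. As in the proof of Corollary \ref{cor:recovery}, $W(r_t,X_t)$ is a non-negative supermartingale from $S_0$ to $K_r^{\cum}$.

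At time $K_r^{\cum}$, we have $r_t=0$ and $X_t\le0$, so $W\ge\ow(0,0)$. Using \eqref{eq:W}, $X_{S_0}\le0$, and $\gamma_0\le\gamma_1$, we obtain
\[
\P\big(K_r^{\cum}<\infty\ \big|\ \mathcal F_{S_0}\big)\le\frac{\ow(r,0)}{\ow(0,0)}\,e^{-\gamma_0X_{S_0}}\le C\,\Theta(r)\,e^{-\gamma_1X_{S_0}}
\]
on $\{S_0<\infty\}$. Finally, $K_r^{\cum}\ge S_0+r$, so \eqref{eq:phase1} gives the upper bound.
\end{proof}

\begin{remark}
When the deficit $z$ is large, but small compared with the remaining time $t$, the parameter in \eqref{eq:feedback} is close to $\gamma+p/z-z/(kt)$. A larger parameter means more reinsurance. The insurer thus buys more protection when recovery is near and less when it is running out of time.

Both $R_g(y)$ and $y-R_g(y)$ are non-decreasing in $y$, and $R_g$ is an excess-of-loss treaty when $\eta=0$. Theorem {\rm\ref{thm:main}} therefore remains true if only treaties of these kinds are admitted. \qed
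\end{remark}

Next, we show what is lost by simpler strategies. Call a strategy \emph{static during insolvency} if it uses a single treaty throughout each excursion below zero. The treaty may depend on $r$ and on the history up to the start of the excursion.

\begin{cor}\label{cor:static}
Assume {\rm(A1)} and {\rm(A2)}. The following bounds hold for all $x\ge0$ and $r>0$.
\begin{enumerate}
\item[$(a)$] If $\E(Y^4)<\infty$, then every strategy that is static during insolvency satisfies
\[
\E^x\big[e^{-\beta K_r};\,K_r<\infty\big]\ge C^{-1}(1+r)^{3(p-1)/2}\,\psi_r(x).
\]
\item[$(b)$] If $p>1$, then there is $\varepsilon>0$ such that every strategy that retains all claims during insolvency satisfies
\[
\E^x\big[e^{-\beta K_r};\,K_r<\infty\big]\ge C^{-1}e^{\varepsilon r}\,\psi_r(x).
\]
\end{enumerate}
\end{cor}

\begin{proof}
Let $V_t^R$ be the gain in surplus by time $t$ under a fixed treaty $R$, and let $n$ be a positive integer. If $V_n^R\le0$, then some cyclic shift of the $n$ unit increments has only non-positive partial sums, namely, the shift that starts where $V_0^R,\dots,V_{n-1}^R$ is largest. The surplus gains at most $c$ per unit of time, so
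\begin{equation}\label{eq:cyclic}
\P\Big(\sup_{t\le n}V_t^R\le c\Big)\ge\frac1n\,\P\big(V_n^R\le0\big).
\end{equation}
We repeat the proof of the lower bound in Theorem \ref{thm:main}, with $S_{c+1}$ in place of $S_1$ and with \eqref{eq:cyclic} in place of \eqref{eq:cond}. We take $n=\lceil r\rceil\vee n_0$ for a fixed, large $n_0$. It remains to bound $\P(V_n^R\le0)$ from below.

$(a)$ It is enough to show that $\P(V_n^R\le0)\ge C^{-1}n^{-1/2}e^{-\Lambda n}$ for $n\ge n_0$, uniformly in $R$. We adapt the tilting argument of Bahadur and Ranga Rao \cite{BR}, using the same tilt for all $R$. We may assume that $\mu(R)>0$. Then $\kappa<\lambda\E[\pi(Y)-\pi(Y-R)]\le\lambda\E[\pi'(Y)R]$, so $\E(R^2)\ge C^{-1}$ by the Cauchy-Schwarz inequality.

Write $V^*=V^{R_\gamma}$, and let $d\Q/d\P=e^{-\gamma V_n^*+\Lambda n}$. Under $\Q$, claims arrive with intensity $\lambda e^{\gamma R_\gamma(y)}dF_Y(y)$, so $V_1^R$ has mean
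\[
c-\lambda\E\big[\pi(Y-R)+Re^{\gamma R_\gamma}\big].
\]
By convexity and \eqref{eq:Rg}, this mean is largest for $R=R_\gamma$, when it equals $H'(\gamma)=0$. The variance of $V_1^R$ is at least $\lambda\E(R^2)$. Its third absolute moment is bounded uniformly in $R$, by \eqref{eq:basic} and $\E(Y^4)<\infty$. The Berry-Esseen theorem gives constants $C_1$, $a$, and $n_0$, independent of $R$, such that
\[
\Q\big(V_n^R\le0\big)\ge\frac12-\frac{C_1}{\sqrt n},\qquad
\Q\big(V_n^*\ge-a\big)\ge\frac12+\frac{C_1+1}{\sqrt n}\qquad\text{for }n\ge n_0 .
\]
The intersection of these two events has $\Q$-probability at least $n^{-1/2}$, and on it, $d\P/d\Q\ge e^{-\gamma a-\Lambda n}$. This proves the claim.

$(b)$ For $R(y)=y$, Cram\'er's theorem for half-lines \cite[Corollary 2.2.19]{DZ} gives $n^{-1}\ln\P(V_n^R\le0)\to-\Lambda_0$, in which $\Lambda_0=\max_{g\ge0}\{cg-\lambda\E[e^{gY}-1]\}$. By \eqref{eq:H}, $\Lambda_0\le\Lambda$. Equality would force the maximizer to be $\gamma$ and $R_\gamma(Y)=Y$ almost surely, that is, $p=1$. Hence, $\Lambda_0<\Lambda$, and we may take $\varepsilon=(\Lambda-\Lambda_0)/2$.
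\end{proof}

\begin{example}\label{ex:exp}
Let $Y$ be exponential with mean $1$, and let $\eta=0$. For $d>0$, take $\theta=e^d-1$ and $c=\lambda(1+d+d^2/2)$. Then \eqref{eq:market}, {\rm(A1)}, and {\rm(A2)} hold, and $H'(1)=0$. Thus, $\gamma=1$, $R_\gamma(y)=y\wedge d$, $\Lambda=\lambda d^2/2$, $k=\lambda d^3/3$, and $\sigma^2=k+\lambda d^2$, so $p=1+3/d$. For $\beta=0$,
\[
\psi_r(x)\asymp(1+r)^{-\frac32-\frac9{2d}}\;e^{-\lambda d^2r/2}\,e^{-\gamma_0x}.
\]
As $d$ varies, the power takes every value in $(3/2,\infty)$. For $d=1$, it equals $6$. \qed
\end{example}

\appendix

\section{Proof of Lemma \ref{lem:local}}\label{app:A}

We first expand $H$ and $\sigma^2(\cdot)$ around $\gamma$. By \eqref{eq:basic} and \eqref{eq:dR}, the functions $R_g^2e^{gR_g}$ and $\eta R_g^2e^{gR_g}/(\eta+ge^{gR_g})$ are Lipschitz in $g\in[\gamma/2,3\gamma/2]$, with the integrable constant $C(1+y)\ln^3(2+y)$. The claims that lie between $d_g$ and $d_\gamma$ are bounded and, by (A2), have probability at most $C|g-\gamma|$. Hence, $|k(g)-k|\le C|g-\gamma|$, and for $|u|\le\gamma/2$,
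\begin{equation}\label{eq:expand}
\Big|H(\gamma+u)-\Lambda+\frac k2u^2\Big|\le C|u|^3,\qquad \big|\sigma^2(\gamma+u)-\sigma^2\big|\le C|u| .
\end{equation}
For the same range of $g$, \eqref{eq:basic} and $\E(Y^2)<\infty$ imply
\begin{equation}\label{eq:moment}
\E\big[(1+R_g)^4e^{5gR_g/3}\big]\le C .
\end{equation}

For a claim $y$, define
\[
J_\varphi(a)=g\pi(y-a)+e^{\varphi(a)}-1\ge0,\qquad
\delta(a)=ga-\varphi(a),\qquad
\Delta(a)=e^{ga}-e^{\varphi(a)} .
\]
Then $J_\varphi=J-\Delta$, and
\begin{equation}\label{eq:NJ}
\mN^R\varphi+H(g)=\lambda\E\big[J_\varphi(R)-h(g,Y)\big].
\end{equation}
Also, $0\le\delta(a)\le ma^2/2$, and
\begin{equation}\label{eq:Delta}
e^{ga}\Big(\delta-\frac{\delta^2}2\Big)\le\Delta\le e^{ga}\delta,\qquad
0\le\Delta'=(g-\varphi')e^{ga}+\varphi'\Delta\le m\Big(a+\frac{ga^2}2\Big)e^{ga}.
\end{equation}
If $|\varphi'''|\le m_3$ on $[0,a]$, then
\begin{equation}\label{eq:taylor}
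\Big|\delta(a)+\frac12\varphi''(0)a^2\Big|\le\frac{m_3a^3}6 .
\end{equation}

\medskip\noindent{\it Proof of $(a)$.} If $a\le y\le n$, then $J_\varphi(a)-h\ge-e^{\bar gn}mn^2/2$ by \eqref{eq:Delta}. If $y>n$, then $J_\varphi(a)-h\ge-\bar g\pi(y)$ by \eqref{eq:basic}. In \eqref{eq:NJ}, choose first $n$ large and then $m_0$ small.

\medskip\noindent{\it Proof of $(b)$.} By \eqref{eq:Delta} and \eqref{eq:taylor},
\[
J_\varphi(R_g)-h=-\Delta(R_g)\le e^{gR_g}\Big(\frac12\varphi''(0)R_g^2+\frac{m_3R_g^3}6+\frac{m^2R_g^4}8\Big).
\]
Insert this bound in \eqref{eq:NJ}, and use \eqref{eq:expand} and \eqref{eq:moment}.

\medskip\noindent{\it Proof of $(c)$.} Write $a_0=R_g(y)$, and call $y$ \emph{large} if $2\gamma\pi(y)>e^{\gamma\ell/2}-1$. We claim that, for all $a\in[0,y]$,
\begin{equation}\label{eq:claim}
J_\varphi(a)-h\ge\frac12\varphi''(0)\,a_0^2e^{ga_0}-C(m^2+m_3)(1+a_0)^4e^{5ga_0/3}-2\gamma\pi(y)\,{\bf 1}_{\{y\text{ large}\}} .
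\end{equation}
Together with \eqref{eq:tail}, \eqref{eq:expand}, \eqref{eq:moment}, and \eqref{eq:NJ}, this claim proves $(c)$.

For large $y$, the claim holds because $J_\varphi\ge0$, $h\le2\gamma\pi(y)$, and $\varphi''(0)\le0$. Suppose that $y$ is not large. If $a>\ell$, then
\[
J_\varphi(a)\ge e^{\varphi(\ell)}-1\ge e^{\gamma\ell/2}-1\ge g\pi(y)=J_\varphi(0),
\]
so it is enough to consider $a\le\ell$. Also, $e^{ga_0}-1\le h\le g\pi(y)\le e^{g\ell}-1$, so $a_0\le\ell$.

If $a\le a_0$, then $J_\varphi(a)\ge J_\varphi(a_0)$, because $a_0$ minimizes $J$ and $\Delta$ is non-decreasing. If $a>a_0$, then $a_0<y$, so $J'(a_0)=0$ and $J_\varphi'(a_0)=-\Delta'(a_0)$. On $[a_0,a]$,
\[
J_\varphi''\ge e^\varphi\big((\varphi')^2+\varphi''\big)\ge\frac{\gamma^2}8\,e^{\varphi(a_0)}\ge\frac{\gamma^2}8\,e^{ga_0/3},
\]
because $\varphi(a_0)\ge\gamma a_0/2\ge ga_0/3$. In both cases, therefore, \eqref{eq:Delta} gives
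\[
J_\varphi(a)\ge J_\varphi(a_0)-\frac4{\gamma^2}\,e^{-ga_0/3}\Delta'(a_0)^2\ge J_\varphi(a_0)-Cm^2(1+a_0)^4e^{5ga_0/3}.
\]
Finally, $J_\varphi(a_0)-h\ge-e^{ga_0}\delta(a_0)$, and \eqref{eq:taylor} yields \eqref{eq:claim}. \qed

\section{Proof of Lemma \ref{lem:lundberg}}\label{app:B}

First, let $\beta>0$. Put $a_1=2\gamma_1/|H'(\gamma_1)|$, and choose $\ell_0>0$ such that $a_1\mE(\ell_0)\le\gamma_1$. For real $x$, define
\[
U(x)=\exp\Big\{-\int_0^{x\vee0}\big(\gamma_1+a_1\mE(v)\big)\,dv\Big\}\le1 .
\]
Fix $x\ge\ell_0$, and let $g=\gamma_1+a_1\mE(x)\le2\gamma_1$, so that $U'(x)=-gU(x)$. Because $\mE$ is non-increasing, $U(x-a)/U(x)\ge e^{g(a\wedge x)}$. For $0\le a\le y$, consider the non-negative quantity
\[
g\pi(y-a)+\frac{U(x-a)}{U(x)}-1 .
\]
If $a\le x$, it is at least $J(a)\ge h(g,y)$. If $a>x$ and $2\gamma\pi(y)\le e^{\gamma x/2}-1$, it is at least
\[
e^{gx}-1\ge\frac{2g}\gamma\big(e^{\gamma x/2}-1\big)\ge g\pi(y)\ge h(g,y).
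\]
For the remaining claims, it is at least $h(g,y)-g\pi(y)$. By \eqref{eq:tail} and the concavity of $H$, every treaty $R$ satisfies
\begin{align*}
\frac{\mu(R)U'(x)+\lambda\E[U(x-R)-U(x)]}{U(x)}&\ge-H(g)-g\mE(x)\\
&\ge\beta+\big(a_1|H'(\gamma_1)|-2\gamma_1\big)\mE(x)=\beta .
\end{align*}
Thus, under any strategy, $e^{-\beta t}U(X_t+b+\ell_0)$, stopped at $S_b$, is a bounded submartingale. Letting $t\to\infty$, we obtain
\[
\E^x\big[e^{-\beta S_b};\,S_b<\infty\big]\ge U(x+b+\ell_0)\ge\exp\Big\{-\gamma_1(x+b+\ell_0)-a_1\int_0^\infty\mE(v)\,dv\Big\}
\]
for all $x\ge0$. As $\beta\to0$, we have $\gamma_1\to\gamma_0$. Since $H'(\gamma_0)<0$, the constant $a_1$ stays bounded, and $\ell_0$ can be kept bounded. Passing to the limit proves the lemma for $\beta=0$. \qed

\end{document}
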